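\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\td}{\overset{d}\to}
\newcommand{\tp}{\overset{p}\to}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Limiting Distributions of Joint Spectral Radii for\\ Matrices from the Spherical Ensemble}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Take $m$ independent $n\times n$ matrices from the spherical ensemble and multiply them in any order, with repetitions allowed. The largest growth rate per factor is their joint spectral radius. We show that it has order $\sqrt{nm}$, uniformly in $n$ and $m$, although each matrix has norm of order $n$. For fixed $m$ we obtain its limiting distribution as $n\to\infty$. The same limit holds for ratios of matrices with i.i.d.\ entries whose real and imaginary parts are independent and centered, with equal variances, bounded densities and finite moments of all orders. For the spherical ensemble with $m=m_n\to\infty$ at any rate, the limit is the largest geometric cycle mean of a random graph built on a Poisson process. In this regime, with probability tending to one, the joint spectral radius is attained by a product of distinct matrices, which is unique up to cyclic shifts and powers.

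\vspace{10pt}
\noindent{\bf Keywords:} joint spectral radius, spherical ensemble, limiting distribution, finiteness property, random matrix
}

\section{Introduction}

The spectral radius $\rho(X)$ of a matrix $X$ is the growth rate of its powers, and its limiting distribution is known for several non-Hermitian ensembles. For the complex Ginibre ensemble the limit is the Gumbel law (Rider, 2003). The spherical ensemble is the law of $X=A^{-1}B$, where $A$ and $B$ are independent $n\times n$ matrices with i.i.d.\ standard complex normal entries; see Krishnapur (2009). Jiang and Qi (2017) show that in this case $\rho(X)/\sqrt n$ has a heavy-tailed limit. Chafa\"{\i}, Garc\'{\i}a-Zelada and Xu (2025) extend this to entries that have a bounded density, have all moments finite, and match the normal law to fourth order. Vianna (2026) reduces the matching to second order.

Chang, Li and Qi (2018) study the product of $m$ independent spherical matrices $X_1,\dots,X_m$. They prove that $\rho(X_1\cdots X_m)/n^{m/2}$ converges in distribution when $m$ is fixed, and that $\log\rho(X_1\cdots X_m)$ is asymptotically normal when $m\to\infty$. In both cases each factor contributes a growth of order $\sqrt n$, while its operator norm has order $n$. Their product uses every matrix once, in an order fixed in advance. This raises a question: how much faster can a product grow if we first look at the matrices, and then arrange and repeat them as we please?

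For a word $w=w_1\cdots w_L$ of length $|w|=L$ in the letters $1,\dots,m$, write $X_w=X_{w_1}\cdots X_{w_L}$. The best growth rate is the joint spectral radius of Rota and Strang (1960),
\begin{equation}\label{jsr}
\hat\rho(X_1,\dots,X_m)=\inf_{L\ge1}\max_{|w|=L}\|X_w\|^{1/L}=\sup_w\rho(X_w)^{1/|w|}.
\end{equation}
It does not depend on the operator norm used. The second equality is due to Berger and Wang (1992), and it implies that $\hat\rho$ is continuous in each fixed dimension.

The supremum in \eqref{jsr} is hard to control in high dimension. Bochi (2003) and Breuillard (2021) bound the length of the words needed to approach it, and for general matrices this length must grow with $n$. Limit theorems for individual products therefore give no upper bound on $\hat\rho$. Lagarias and Wang (1995) conjectured that the supremum is always attained. This finiteness property can fail (Bousch and Mairesse, 2002), but it has been expected to hold for typical matrices (Maesumi, 2008). We know of no earlier limiting distribution for the joint spectral radius of two or more independent random matrices of growing dimension.

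In this paper we show that the joint spectral radius of $m$ independent spherical matrices has order $\sqrt{nm}$. For fixed $m$, optimizing over all products thus gains only a random factor of order one per step. We find the limiting distribution both for fixed $m$ and for $m=m_n\to\infty$. In the first case every primitive word is optimal with probability bounded away from zero as $n\to\infty$. In the second case the optimum is attained, with probability tending to one, by a word with no repeated letter.

We work in the singular bases of the denominators, as Vianna (2026) does to find the limit of the characteristic polynomial of one ratio. The main new step is Lemma~\ref{norm}. From estimates on products of only two factors, it builds one norm on $\mathbb{C}^n$ in which all the matrices $X_a/\sqrt{nm}$ are bounded and are close to matrices of bounded rank, uniformly in $n$. This controls words of all lengths at once.

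Section~\ref{main} states the results and Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

Let $X_a=A_a^{-1}B_a$ for $1\le a\le m$, where the $2mn^2$ entries of the $n\times n$ matrices $A_a,B_a$ are independent copies of a complex random variable $\xi$. Set
\[
M_n=\hat\rho(X_1,\dots,X_m).
\]
In the \emph{spherical case}, $\xi$ is standard complex normal. It then satisfies the following condition.

\medskip
\noindent{\bf (C)} The real and imaginary parts of $\xi$ are independent. Each has mean $0$, variance $1/2$, a bounded density and finite moments of all orders.
\medskip

A word is \emph{primitive} if it is not a power of a shorter word. We call a primitive word $w$ \emph{the maximizing word} of a tuple of matrices if the supremum in \eqref{jsr} is attained at the powers of the cyclic shifts of $w$ and at no other word.

Our first theorem gives the order of $M_n$ and its exact tail.

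\begin{theorem}\label{thm1}
In the spherical case there is an absolute constant $C$ such that, for all $n\ge1$, $m\ge1$ and $x>0$,
\[
\frac1{1+x^2}\le P\big(M_n>x\sqrt{nm}\big)\le\frac{1+Cx^{-1/12}}{x^2}.
\]
\end{theorem}

We next describe the limit for fixed $m$. Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of an $n\times n$ matrix with i.i.d.\ standard complex normal entries. The finite-dimensional distributions of $(n\sigma_j^2)_j$ converge to those of the hard-edge Bessel process $0<\lambda_1<\lambda_2<\cdots$ (Forrester, 1993). Let $(\lambda_{aj})_{j\ge1}$, $1\le a\le m$, be independent copies of this process. Independently of them, let $g_{aj,bk}$ be i.i.d.\ standard complex normal variables.

For $S\ge1$ let $G_a^{(S)}$ be the square matrix indexed by the pairs $(b,k)$ with $1\le b\le m$ and $1\le k<2^S$, whose entries are
\[
G_a^{(S)}\big((a',j),(b,k)\big)=I(a'=a)\,\lambda_{aj}^{-1/2}g_{aj,bk}.
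\]
Here $I(\cdot)$ is the indicator function. Put $J_m^{(S)}=\hat\rho(G_1^{(S)},\dots,G_m^{(S)})$.

\begin{theorem}\label{thm2}
Let $m\ge1$ be fixed and assume {\rm(C)}.

\noindent{\rm(a)} The limit $J_m=\lim_{S\to\infty}J_m^{(S)}$ exists in $(0,\infty)$ with probability one, and
\[
\frac{M_n}{\sqrt n}\td J_m\quad\mbox{as }n\to\infty.
\]
{\rm(b)} For every $\varepsilon>0$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}P\Big(M_n>(1+\varepsilon)\max_{|w|\le L}\rho(X_w)^{1/|w|}\Big)=0.
\]
{\rm(c)} In the spherical case, every primitive word $w$ in the letters $1,\dots,m$ satisfies
\[
\liminf_{n\to\infty}P\big(w\mbox{ is the maximizing word of }(X_1,\dots,X_m)\big)>0.
\]
\end{theorem}

For divergent $m$ the limit is simpler. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. Independently, let $E_{ab}$, $a,b\ge1$, be i.i.d.\ standard exponential variables. A \emph{cycle} is a word $c=c_1\cdots c_k$ of $k\ge1$ distinct positive integers, identified with its cyclic shifts. Its \emph{edges} are the pairs $(c_i,c_{i+1})$, where $c_{k+1}=c_1$. Define
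\[
\Lambda(c)=\Big(\prod_{i=1}^k\frac{E_{c_ic_{i+1}}}{\Gamma_{c_i}}\Big)^{1/(2k)},\qquad\Lambda=\sup_c\Lambda(c).
\]
By Lemma~\ref{existence}, this supremum is almost surely attained at a unique cycle $c^*$, and $P(|c^*|=k)>0$ for every $k\ge1$.

\begin{theorem}\label{thm3}
In the spherical case, assume that $m=m_n\to\infty$. Then
\[
\frac{M_n}{\sqrt{nm_n}}\td\Lambda\quad\mbox{as }n\to\infty.
\]
With probability tending to one, $(X_1,\dots,X_{m_n})$ has a maximizing word and its letters are distinct. The length of this word converges in distribution to $|c^*|$.
\end{theorem}

\noindent{\bf Remark 1.} The law of $J_1$ is the limit found by Jiang and Qi (2017). Theorem~\ref{thm1} gives $P(J_m>x)\sim m/x^2$ and $P(\Lambda>x)\sim1/x^2$ as $x\to\infty$, which extends their tail estimate. A diagonal argument based on Theorems~\ref{thm2} and \ref{thm3} shows that $J_m/\sqrt m\td\Lambda$ as $m\to\infty$.

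\medskip
\noindent{\bf Remark 2.} The cycles of length one alone would give the Fr\'echet distribution function $\exp(-x^{-2})$. Since $P(|c^*|>1)>0$, the law of $\Lambda$ is different. Similarly, for fixed $m\ge2$, part (c) of Theorem~\ref{thm2} shows that no fixed bound on the word length captures $M_n$ exactly with probability tending to one.

\medskip
\noindent{\bf Remark 3.} We have no closed form for the distribution function of $\Lambda$, or of $J_m$ when $m\ge2$. For fixed $m\ge2$ we do not know whether a maximizing word exists with probability tending to one.

\section{Proofs}\label{proofs}

We fix the notation, prove the lemmas, and then deduce the three theorems. For matrices, $\|\cdot\|_F$ is the Frobenius norm and, unless another norm is specified, $\|\cdot\|$ is the Euclidean operator norm. The constant $C$ may change from line to line and never depends on $n$, on $m$ or on the length of a variable word. The notation $X_w$ is used for any family of operators indexed by letters.

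Write $A_a=\sum_k\sigma_{ak}\bv_{ak}\bu_{ak}^*$ for the singular value decomposition, with $\sigma_{a1}<\dots<\sigma_{an}$. Put
\[
d_{ak}=\frac1{\sqrt{nm}\,\sigma_{ak}},\qquad g^{(n)}_{aj,bk}=\bv_{aj}^*B_a\bu_{bk},\qquad Q_a=\frac{X_a}{\sqrt{nm}}=\sum_{k=1}^nd_{ak}\bu_{ak}\bv_{ak}^*B_a.
\]
For $0\le s\le\log_2n$ let $I_s=\{k\le n:2^s\le k<2^{s+1}\}$, and define
\[
Q_{a,s}=\sum_{k\in I_s}d_{ak}\bu_{ak}\bv_{ak}^*B_a,\qquad f_{a,s}=\Big(\sum_{k\in I_s}d_{ak}^2\Big)^{1/2},\qquad F=\max_{a\le m,\,s\ge1}2^{2s/5}f_{a,s}.
\]
Empty maxima are zero. The rank of $Q_{a,s}$ is at most $2^s$.

Let $\mathcal A$ be the $\sigma$-field generated by $A_1,\dots,A_m$. We say that the labels are \emph{ordered} when the pairs $(A_a,B_a)$ have been permuted so that $d_{11}\ge d_{21}\ge\dots\ge d_{m1}$. This does not change $M_n$, $F$, or the conditional law of the $B_a$ given $\mathcal A$. With ordered labels we set
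\[
Z=\max_{2\le a\le m}a^{1/10}d_{a1}.
\]

\begin{lemma}\label{singular}
Under {\rm(C)} we have $\E F^3\le Cm^{-1/2}$. In the spherical case with ordered labels, $\E Z^3\le C$ and
\begin{equation}\label{renyi}
(d_{a1}^{-2})_{a\le m}\overset d=\Big(\sum_{i=1}^a\frac m{m-i+1}E_i\Big)_{a\le m},
\end{equation}
where the $E_i$ are i.i.d.\ standard exponential variables.
\end{lemma}

\begin{proof}
Consider a vector with independent real coordinates whose densities are bounded by a constant. By Theorem 1.1 of Rudelson and Vershynin (2015), its orthogonal projection onto any subspace of real dimension $\ell$ has density at most $C^\ell$. If $\ell\ge4$, the length $h$ of this projection therefore satisfies $P(h\le t\sqrt\ell)\le\min(1,(Ct)^\ell)\le(Ct)^4$. Hence
\begin{equation}\label{negative}
\E h^{-3}\le C\ell^{-3/2}.
\end{equation}

Use the original labels. For $1\le q<n$, let $A'$ consist of the first $n-q$ columns of $A_a$. Let $h_i$ be the distance from the $i$th column of $A'$ to the span of its other columns. Cauchy's interlacing theorem gives
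\[
\sum_{k>q}\sigma_{ak}^{-2}\le\tr(A'^*A')^{-1}=\sum_{i=1}^{n-q}h_i^{-2}.
\]
Given the other columns, \eqref{negative} applies to $h_i$ with $\ell=2q+2$. Taking $q=2^s-1$ and using Minkowski's inequality in $L^{3/2}$, we get $\E f_{a,s}^3\le Cm^{-3/2}2^{-3s/2}$ for $s\ge1$. Thus
\[
\E F^3\le Cm^{-1/2}\sum_{s\ge1}2^{6s/5-3s/2}\le Cm^{-1/2}.
\]

In the spherical case $n\sigma_{a1}^2$ is exactly standard exponential (Edelman, 1988). So \eqref{renyi} is R\'enyi's representation of exponential order statistics. The $a$th sum in \eqref{renyi} is at least $E_1+\dots+E_a$. For $a\ge2$ this yields $\E d_{a1}^3\le\Gamma(a-3/2)/\Gamma(a)\le Ca^{-3/2}$, and hence $\E Z^3\le C\sum_aa^{-6/5}\le C$.
\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{norm}
Assume {\rm(C)}, with either the original or the ordered labels. There are a random variable $K\ge1$ with $\E K^{60}\le C$ and a random norm $\|\cdot\|_*$ on $\mathbb C^n$, dominating the Euclidean norm, such that for all $a,s,k$
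\begin{equation}\label{normbound}
\|Q_{a,s}\|_*\le Ka^{1/20}2^{3s/10}f_{a,s},\qquad\|\bu_{ak}\|_*^2\le ak^2\,d_{a1}/d_{ak}.
\end{equation}
\end{lemma}

\begin{proof}
Greek letters denote pairs $\alpha=(a,s)$, $\beta=(b,t)$, and so on. Let $U_\alpha$ and $V_\alpha$ have the columns $\bu_{ak}$ and $\bv_{ak}$, $k\in I_s$, and let $D_\alpha=\operatorname{diag}(d_{ak})_{k\in I_s}$. Then $Q_\alpha=U_\alpha D_\alpha V_\alpha^*B_a$. Define
\[
T_{\alpha\beta}=D_\alpha^{1/2}V_\alpha^*B_aU_\beta D_\beta^{1/2},\qquad\omega_\alpha=(a2^s)^{1/30},\qquad x_\alpha=\omega_\alpha2^{s/4}f_\alpha^{1/2},\qquad y_\alpha=\omega_\alpha f_\alpha.
\]

We first estimate products of one and two factors. Condition on $\mathcal A$. Apart from the two outer diagonal matrices, the entries of $T_{\alpha\beta}$ and of $T_{\alpha\beta}T_{\beta\gamma}$ have the forms
\[
\bv^*B_a\bu\qquad\mbox{and}\qquad\bv^*B_a(U_\beta D_\beta V_\beta^*)B_b\bu,
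\]
with unit vectors $\bu,\bv$. The first is a linear form in the entries of the $B$'s whose coefficients have $\ell^2$ norm $1$. The second is a quadratic form whose coefficients have $\ell^2$ norm $f_\beta$. Both have mean zero, even when $a=b$, because $\E\xi=\E\xi^2=0$.

The inequalities of Whittle (1960) bound the $L^p$ norm of a centered linear or quadratic form in independent centered variables by a constant times the $\ell^2$ norm of its coefficients. The constant depends only on $p$ and on the moments of order $2p$. We apply them to real and imaginary parts with $p=60$. We then sum the squared entries by Minkowski's inequality and use $\tr D_\alpha\le2^{s/2}f_\alpha$. This gives
\[
\E\Big(\frac{\|T_{\alpha\beta}\|_F}{x_\alpha x_\beta}\Big)^{60}\le\frac C{(\omega_\alpha\omega_\beta)^{60}},\qquad
\E\Big(\frac{\|T_{\alpha\beta}T_{\beta\gamma}\|_F}{x_\alpha y_\beta x_\gamma}\Big)^{60}\le\frac C{(\omega_\alpha\omega_\beta\omega_\gamma)^{60}}.
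\]
Let $K\ge1$ be the least number such that, for all $\alpha,\beta,\gamma$,
\begin{equation}\label{twostep}
\|T_{\alpha\beta}\|\le Kx_\alpha x_\beta,\qquad\|T_{\alpha\beta}T_{\beta\gamma}\|\le K^2x_\alpha y_\beta x_\gamma.
\end{equation}
Since $\sum_\alpha\omega_\alpha^{-60}\le\sum_{a,s}a^{-2}4^{-s}<\infty$, we have $\E K^{60}\le C$.

We now pass to products of any length. The factors of a matrix product $W_1\cdots W_L$ can be grouped into consecutive pairs in two ways, starting from $W_1$ or from $W_2$. Multiplying the two resulting bounds gives
\[
\|W_1\cdots W_L\|^2\le\|W_1\|\,\|W_L\|\prod_{i=1}^{L-1}\|W_iW_{i+1}\|.
\]
Together with \eqref{twostep}, this yields for every $L\ge1$
\[
\|T_{\alpha_1\alpha_2}\cdots T_{\alpha_{L-1}\alpha_L}T_{\alpha_L\beta}\|^2\le K^{2L}x_\beta^2\prod_{i=1}^Lx_{\alpha_i}^2\prod_{i=2}^Ly_{\alpha_i}.
\]
Put $\varepsilon_\alpha=Kx_\alpha y_\alpha^{1/2}=Ka^{1/20}2^{3s/10}f_\alpha$. We have $Q_\alpha U_\beta D_\beta^{1/2}=U_\alpha D_\alpha^{1/2}T_{\alpha\beta}$ and $\|D_{\alpha_1}\|\le y_{\alpha_1}$. Therefore
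\begin{equation}\label{path}
\|Q_{\alpha_1}\cdots Q_{\alpha_L}U_\beta D_\beta^{1/2}\|\le\varepsilon_{\alpha_1}\cdots\varepsilon_{\alpha_L}\,x_\beta.
\end{equation}
This also holds for $L=0$, because $\|D_\beta\|\le x_\beta^2$.

Following the construction of Rota and Strang (1960), define
\[
\|z\|_*=\sup_{L\ge0}\ \max_{\alpha_1,\dots,\alpha_L}\frac{\|Q_{\alpha_1}\cdots Q_{\alpha_L}z\|}{\varepsilon_{\alpha_1}\cdots\varepsilon_{\alpha_L}}.
\]
For $k\in I_t$, \eqref{path} gives $\|\bu_{bk}\|_*^2\le x_\beta^2/d_{bk}$, and $x_\beta^2\le b\,2^{16t/15}d_{b1}\le bk^2d_{b1}$. This is the second bound in \eqref{normbound}. It shows that $\|\cdot\|_*$ is finite on a basis, so it is a norm. The inequalities $\|z\|\le\|z\|_*$ and $\|Q_\alpha z\|_*\le\varepsilon_\alpha\|z\|_*$ are immediate from the definition.
\end{proof}

We record the form of this lemma used in the spherical case with ordered labels. Let $R_a=Q_{a,0}$, which has rank one, and let $N_a=Q_a-R_a$. Put $Y=14m^{1/20}F$. Since $\sum_{s\ge1}2^{-s/10}<14$, Lemmas~\ref{singular} and \ref{norm} give
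\begin{equation}\label{split}
\begin{gathered}
\|R_1\|_*\le Kd_{11},\qquad\|R_a\|_*\le KZa^{-1/20}\quad(a\ge2),\\
\max_a\|N_a\|_*\le KY,\qquad\E Y^3\le Cm^{-7/20}.
\end{gathered}
\end{equation}

Part (a) of the next lemma is proved by Vianna (2026) for $m=1$. For $m\ge2$ we also need the singular vectors of different matrices to be almost orthogonal.

\begin{lemma}\label{fdd}
Fix $r\ge1$ and let $n\to\infty$.

\noindent{\rm(a)} Assume {\rm(C)}, fix $m$ and use the original labels. Then $\bu_{aj}^*\bu_{bk}\tp0$ for $a\ne b$ and $j,k\le r$. Moreover $(n\sigma_{aj}^2,\,g^{(n)}_{aj,bk})\td(\lambda_{aj},\,g_{aj,bk})$, jointly over $a,b\le m$ and $j,k\le r$.

\noindent{\rm(b)} In the spherical case with $m_n\to\infty$ and ordered labels, $(d_{a1}^{-2},\,|g^{(n)}_{a1,b1}|^2)\td(\Gamma_a,\,E_{ab})$, jointly over $a,b\le r$.
\end{lemma}

\begin{proof}
(a) By Theorem 6.2 of Tao and Vu (2010), $(n\sigma_{aj}^2)_{j\le r}$ has the same limit under (C) as for normal entries. In particular $\sigma_{aj}=O_p(n^{-1/2})$.

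Let $z_n$ be any deterministic unit vectors. By Theorem 1 of Bai, Miao and Pan (2007), the measure $\sum_k|\bu_{ak}^*z_n|^2\delta_{\sigma_{ak}^2/n}$ converges weakly in probability to the Marchenko--Pastur law of ratio one. This law has no atom at zero, so $\bu_{aj}^*z_n\tp0$. As the sequence $z_n$ is arbitrary, the convergence is uniform over unit vectors. Conditioning on $A_b$ proves the first assertion.

Next we show that all coordinates of $\bu=\bu_{aj}$ are small. Let $\mathbf a_1,\dots,\mathbf a_n$ be the columns of $A_a$. For $i\ge2$, let $\pi_i$ be the projection onto the orthogonal complement of the columns other than $\mathbf a_1$ and $\mathbf a_i$. This complement has complex dimension two. From $\|\pi_iA_a\bu\|\le\sigma_{aj}$ we get
\[
|\bu(i)|\le\frac{\sigma_{aj}+|\bu(1)|\,\|\pi_i\mathbf a_1\|}{\|\pi_i\mathbf a_i\|}.
\]
Here $\E|\bu(1)|^2=1/n$ by exchangeability, $\E\|\pi_i\mathbf a_1\|^8\le C$ by Whittle's inequality, and $\E\|\pi_i\mathbf a_i\|^{-3}\le C$ by \eqref{negative}. Hence $\max_i|\bu(i)|=O_p(n^{-1/2+1/8+1/3})=o_p(1)$.

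Given $\mathcal A$, the variables $g^{(n)}_{aj,bk}$ are thus linear forms in i.i.d.\ variables with uniformly small coefficients. The product of any two of them has conditional mean zero, and
\[
\E\big(g^{(n)}_{aj,bk}\,\overline{g^{(n)}_{a'j',b'k'}}\mid\mathcal A\big)=I(a=a',\,j=j')\,\bu_{b'k'}^*\bu_{bk}.
\]
By Lyapunov's theorem and the Cram\'er--Wold device, their conditional law converges in probability to that of i.i.d.\ standard complex normal variables. This proves (a).

(b) The convergence of $(d_{a1}^{-2})_{a\le r}$ follows from \eqref{renyi}. Up to phases, the vectors $\bu_{a1}$ are independent, uniform on the unit sphere and independent of the singular values. This remains true after ordering. So $\bu_{a1}^*\bu_{b1}\tp0$ for $a\ne b$. The $g^{(n)}_{a1,b1}$ are jointly normal given $\mathcal A$, and the covariance formula above finishes the proof.
\end{proof}

The next four lemmas are deterministic. They concern operators on finite-dimensional complex normed spaces, and $\|\cdot\|$ denotes the given norm or its operator norm. No constant in them depends on the space.

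Shulman and Turovskii (2000) prove that \eqref{jsr} remains valid for finitely many compact operators on a complex Banach space; see also Theorem 1.3 of Morris (2012). We need a uniform version.

\begin{lemma}\label{uniform}
Given $m$, $\kappa$ and $\varepsilon>0$, there are integers $L$ and $S_0$ with the following property. Suppose that $Q_a=\sum_{s\ge0}Q_{a,s}$ for $1\le a\le m$, where $Q_{a,s}$ has rank at most $2^s$ and norm at most $\kappa2^{-s/10}$. Put $Q_a^{(S)}=\sum_{s<S}Q_{a,s}$. Then the tuples $Q$ and $Q^{(S)}$ satisfy
\[
\hat\rho(Q)\le\max_{|w|\le L}\rho(Q_w)^{1/|w|}+\varepsilon,\qquad\sup_{S\ge S_0}|\hat\rho(Q^{(S)})-\hat\rho(Q)|\le\varepsilon.
\]
\end{lemma}

\begin{proof}
Take any sequence $Q^j$, $j\ge1$, of such tuples, acting on spaces $\mathcal V_j$. All limits in $j$ below are taken along a fixed free ultrafilter. Let $\mathcal V$ be the ultraproduct of the $\mathcal V_j$. This is the Banach space of bounded sequences $(z_j)$ with norm $\lim_j\|z_j\|$, modulo sequences of norm zero.

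A bounded sequence of operators $W_j$ induces an operator $\widetilde W$ on $\mathcal V$ of norm $\lim_j\|W_j\|$, and this correspondence respects sums and products. If every $W_j$ has rank at most $r$, then so does $\widetilde W$, as one sees by expanding in Auerbach bases of the ranges. Hence each $\widetilde Q_a=\sum_s\widetilde Q_{a,s}$ is a norm limit of operators of finite rank, and is compact.

We claim that $\rho(\widetilde W)\le\lim_j\rho(W_j)$ whenever $\widetilde W$ is compact. If not, choose $t$ strictly between these two numbers so that the circle $|\zeta|=t$ misses the spectrum of $\widetilde W$. Then
\[
\lim_j\max_{|\zeta|=t}\|(\zeta-W_j)^{-1}\|<\infty.
\]
Indeed, otherwise there would be points $\zeta_j$ on the circle and unit vectors $z_j$ with $\lim_j\|(\zeta_j-W_j)z_j\|=0$, and $\lim_j\zeta_j$ would be an eigenvalue of $\widetilde W$. Cauchy's formula for $W_j^\ell$ now shows that $\|\widetilde W^\ell\|/t^\ell$ is bounded in $\ell$. This contradicts $t<\rho(\widetilde W)$ and proves the claim.

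Use in turn the infimum formula in \eqref{jsr}, the theorem of Shulman and Turovskii, and the claim. We obtain
\[
\lim_j\hat\rho(Q^j)\le\hat\rho(\widetilde Q)=\sup_w\rho(\widetilde Q_w)^{1/|w|}\le\lim_j\max_{|w|\le j}\rho(Q^j_w)^{1/|w|}\le\lim_j\hat\rho(Q^j),
\]
so all these terms are equal. If no $L$ worked, counterexamples $Q^j$ for $L=j$ would contradict this equality. If no $S_0$ worked, there would be tuples $Q^j$ and levels $S_j\ge j$ at which truncation changes $\hat\rho$ by more than $\varepsilon$. But the truncated tuples satisfy the hypotheses and induce the same $\widetilde Q$. Both joint spectral radii then have the limit $\hat\rho(\widetilde Q)$, a contradiction.
\end{proof}

\begin{lemma}\label{perturb}
Let $\Pi^0$ be an idempotent of rank one with $\|\Pi^0\|\le\kappa$. Let $\|W-\Pi^0\|\le\delta$, where $\delta$ is small enough in terms of $\kappa$. Then $W$ has exactly one eigenvalue $\tau$ in $|\zeta-1|<1/2$, counting multiplicity. If $\Pi$ is its spectral projection, then
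\[
|\tau-1|+\|\Pi-\Pi^0\|\le C\delta,\qquad\rho(W)=|\tau|,\qquad\|W^\ell\|\le C|\tau|^\ell\quad(\ell\ge1),
\]
where $C$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
The resolvent $(\zeta-\Pi^0)^{-1}=\Pi^0/(\zeta-1)+(I-\Pi^0)/\zeta$ is bounded on $|\zeta-1|=1/2$. By the Neumann series, the Riesz projection $\Pi$ of $W$ for this circle satisfies $\|\Pi-\Pi^0\|\le C\delta<1$. So $\Pi$ has rank one. Both $(\tau-1)\Pi=(W-I)\Pi$ and $W(I-\Pi)$ have norm at most $C\delta$. The remaining assertions follow from $W^\ell=\tau^\ell\Pi+(W(I-\Pi))^\ell$.
\end{proof}

The next two lemmas say that certain maximizing words survive perturbation. In fixed dimension, stability of the finiteness property is studied by Morris (2010). Here the size of the perturbation must not depend on the dimension.

\begin{lemma}\label{word}
Given a primitive word $w$ of length $k$ and a constant $\kappa$, there is $\eta>0$ with the following property. Let $e_i$ be vectors and $\phi_i$ linear functionals, indexed by $i$ modulo $k$, with norms at most $\kappa$ and $\phi_ie_j=I(i=j)$. Put $H_a=\sum_{i:\,w_i=a}e_i\phi_{i+1}$. If $\max_a\|Q_a-H_a\|\le\eta$, then $w$ is the maximizing word of $Q$.
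\end{lemma}

\begin{proof}
Constants here depend only on $k$ and $\kappa$. Call a word admissible if it occurs as a block of consecutive letters in $www\cdots$. We have $H_v=\sum_ie_i\phi_{i+|v|}$, summed over the positions $i$ modulo $k$ at which $v$ occurs. Hence $H_v=0$ when $v$ is inadmissible. Also $H_w=e_1\phi_1$, since $w$ is primitive.

Put $\nu=\rho(Q_w)^{1/k}$. For small $\eta$, Lemma~\ref{perturb} shows that $1/2\le\nu\le2$ and that $\|Q_v\|\le C\nu^{|v|}$ for all admissible $v$. For inadmissible $v$ with $|v|\le k+1$ we have $\|Q_v\|\le C\eta\nu^{|v|}$.

A word with no inadmissible block of length at most $k+1$ is admissible. Indeed, if it is longer than $k$, it has period $k$ and starts with a cyclic shift of $w$. For any word $v$, choose as many disjoint inadmissible blocks of length at most $k+1$ as possible, and let $p(v)$ be their number. The $p(v)+1$ remaining pieces are admissible or empty. For small $\eta$ we conclude that
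\[
\|Q_v\|\le C(C^2\eta)^{p(v)}\nu^{|v|}\le C2^{-p(v)}\nu^{|v|}.
\]
Thus $\hat\rho(Q)=\nu$. If $v$ is not a power of a cyclic shift of $w$, then some power $v^r$ is inadmissible. Then $p(v^{r\ell})\ge\ell$ for all $\ell$, and so $\rho(Q_v)<\nu^{|v|}$.
\end{proof}

Let $\gamma(c)$ be the geometric mean of the letters of a cycle $c$. If $|c|=k$, then $\gamma(c)\ge(k!)^{1/k}$ and $\gamma(c)\ge(\max_ic_i)^{1/k}$. Therefore
\begin{equation}\label{finite}
\{c:\gamma(c)\le t\}\mbox{ is finite for every }t>0.
\end{equation}

For matrices of rank one, the joint spectral radius is a maximum over cycles (Ahmadi and Parrilo, 2012; Liu and Xiao, 2013). The removal of cycles in Step 2 below is the argument behind that fact. We extend it to growing families that are only close to rank one.

\begin{lemma}\label{cycle}
Let $m_n\to\infty$. For each $n$ let $Q_a=R_a+N_a$, $1\le a\le m_n$, be operators on a space that may depend on $n$. Suppose that each $R_a$ has rank at most one, that $\|R_a\|\le\kappa a^{-1/20}$ for a constant $\kappa$, and that $\max_a\|N_a\|\to0$. Suppose also that $\rho(R_c)^{1/|c|}$ tends to a limit $\Lambda(c)$ for each cycle $c$, and that $\Lambda(\cdot)$ has a unique maximizer $c^*$. Then $c^*$ is the maximizing word of $Q$ for all large $n$, and $\hat\rho(Q)\to\Lambda(c^*)$.
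\end{lemma}

\begin{proof}
Write $c^*=c_1\cdots c_k$, with indices modulo $k$. Uniqueness implies $\Lambda(c^*)>0$. Throughout, $n$ is large.

\emph{Step 1: adjusting the decomposition along $c^*$.} Put $W_i=Q_{c_i}\cdots Q_{c_{i+k-1}}$ and $t=\tr R_{c^*}$. Then $|t|\to\Lambda(c^*)^k$. The operator $\Pi_i^0=t^{-1}R_{c_i}\cdots R_{c_{i+k-1}}$ is an idempotent of rank one and bounded norm, and $\Pi_i^0R_{c_i}=R_{c_i}$. Apply Lemma~\ref{perturb} to $W_i/t$ to obtain projections $\Pi_i$ with $\|\Pi_i-\Pi_i^0\|\to0$. Since $W_iQ_{c_i}=Q_{c_i}W_{i+1}$, we have $\Pi_iQ_{c_i}=Q_{c_i}\Pi_{i+1}$.

Replace $R_{c_i}$ by $\Pi_iQ_{c_i}$ and $N_{c_i}$ by $(I-\Pi_i)Q_{c_i}$. This changes $k$ of the $R_a$ by $o(1)$ in norm. For each fixed $c$ it changes $R_c$ by an operator of rank at most two and norm $o(1)$, so it changes $\rho(R_c)=|\tr R_c|$ by $o(1)$. The hypotheses therefore still hold, with a larger $\kappa$. In addition we now have
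\begin{equation}\label{orthogonal}
R_aN_b=N_aR_b=0\quad\mbox{for every edge }(a,b)\mbox{ of }c^*,
\end{equation}
and, since $R_{c^*}=\Pi_1W_1$,
\[
\nu:=\rho(Q_{c^*})^{1/k}=\rho(R_{c^*})^{1/k}\to\Lambda(c^*).
\]

\emph{Step 2: products of the $R_a$.} We have $\rho(R_c)^{1/|c|}\le\kappa\gamma(c)^{-1/20}$. By \eqref{finite} this is below $\Lambda(c^*)/2$ outside a fixed finite set of cycles. So there is $\theta\in(0,1)$, independent of $n$, with $\rho(R_c)\le(\theta\nu)^{|c|}$ for all $c\ne c^*$.

Call a position $i<|w|$ a \emph{break} of the word $w$ if $(w_i,w_{i+1})$ is not an edge of $c^*$. Let $p(w)$ be the number of breaks. We claim that
\begin{equation}\label{rankone}
\|R_w\|\le C\nu^{|w|}\theta^{p(w)}.
\end{equation}
If the letters of $w$ are distinct, this follows from
\[
\|R_w\|\le(\theta\nu)^{|w|}\prod_{a\ge1}\max\Big(1,\frac{\kappa a^{-1/20}}{\theta\nu}\Big)\le C(\theta\nu)^{|w|}.
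\]
Otherwise take two equal letters at the least distance. They give a block $ca$ of $w$, where $c$ is a cycle starting with the letter $a$. Since $R_a$ has rank at most one, $R_cR_a=(\tr R_c)R_a$. Thus $\|R_w\|=\rho(R_c)\|R_{w'}\|$, where $w'$ is $w$ with this copy of $c$ deleted. The deletion removes at most $|c|$ breaks, and it removes none if $c=c^*$. Induction on $|w|$ proves \eqref{rankone}.

\emph{Step 3: products of the $Q_a$.} Cut $w$ at its $p=p(w)$ breaks into $p+1$ pieces. By \eqref{orthogonal}, each piece $v$ satisfies $Q_v=R_v+N_v$. Also $\|N_v\|\le\eta\nu^{|v|}$, where $\eta=\max_a\|N_a\|/\nu\to0$.

Expand the product over the pieces, and consider a term in which $j$ pieces contribute $N_v$. The other pieces form at most $j+1$ runs, and at least $p-2j$ breaks lie inside these runs. Applying \eqref{rankone} to each run gives
\[
\|Q_w\|\le\nu^{|w|}\sum_{j=0}^{p+1}\binom{p+1}jC^{j+1}\theta^{p-2j}\eta^j=C\nu^{|w|}\theta^p\Big(1+\frac{C\eta}{\theta^2}\Big)^{p+1}.
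\]
For large $n$ this is at most $2C\nu^{|w|}\theta^{p/2}$, for all $w$ simultaneously. Hence $\hat\rho(Q)=\nu$. If $w$ is not a power of a cyclic shift of $c^*$, then $p(w^\ell)\ge\ell-1$, and so $\rho(Q_w)\le\theta^{1/2}\nu^{|w|}$.
\end{proof}

\begin{lemma}\label{existence}
With probability one, the supremum defining $\Lambda$ is attained at a unique cycle $c^*$. Moreover $P(|c^*|=k)>0$ for every $k\ge1$.
\end{lemma}

\begin{proof}
By the Borel--Cantelli lemma and the law of large numbers, there is almost surely a finite $\kappa$ with $E_{ab}\le\kappa(ab)^{1/4}$ and $\Gamma_a\ge a/\kappa$ for all $a,b$. Then $0<\Lambda(c)\le\kappa\gamma(c)^{-1/4}$, and the supremum is attained by \eqref{finite}. Different cycles have different sets of edges, and the $E_{ab}$ are independent with continuous laws. Ties therefore have probability zero.

Let $c_0=12\cdots k$. Condition on all the variables except the $E_{ab}$ on the edges of $c_0$. Let $\Lambda_0<\infty$ be the value of $\Lambda$ when those $k$ variables are set to $1$. Now suppose that they lie in $[t,2t]$, where $t\ge1$. Any other cycle $c$ has at most $k$ edges in $c_0$ and at least one edge outside it. Hence
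\[
\Lambda(c)\le\Lambda_0(2t)^{k/(2k+2)},\qquad\Lambda(c_0)\ge(t/\Gamma_k)^{1/2}.
\]
For large $t$ this forces $c^*=c_0$. So that event has positive conditional probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The squared moduli of the eigenvalues of $X_a$ are distributed, as a set, like $n$ independent variables; see Jiang and Qi (2017) or Section 3 of Chang, Li and Qi (2018). One of these is the ratio of a Gamma$(n)$ variable to an independent standard exponential variable. Hence $P(\rho(X_a)^2\le y)\le(1+1/y)^{-n}$. Since $M_n\ge\max_a\rho(X_a)$,
\[
P\big(M_n\le x\sqrt{nm}\big)\le\Big(1+\frac1{nmx^2}\Big)^{-nm}\le\frac1{1+x^{-2}}.
\]
This is the lower bound.

For the upper bound, order the labels and let $0<\varepsilon\le1/2$. The variable $g=g^{(n)}_{11,11}$ is standard complex normal and independent of $\mathcal A$, and $R_1^2=d_{11}gR_1$. Put $\mu=d_{11}(|g|+\varepsilon)$ and define a norm by
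\[
\|z\|_\circ=\max\big(\|z\|_*,\ \|R_1z\|_*/\mu\big).
\]
Then $\|R_1\|_\circ\le\mu$. By \eqref{split} we also have $\|z\|_*\le\|z\|_\circ\le(K/\varepsilon)\|z\|_*$, and therefore
\[
\frac{M_n}{\sqrt{nm}}\le\max_a\|Q_a\|_\circ\le\mu+\frac{K^2(Y+Z)}\varepsilon.
\]
By \eqref{renyi}, $d_{11}^{-2}$ is standard exponential, so $P(\mu>y)\le\E(|g|+\varepsilon)^2/y^2\le(1+\varepsilon)^2/y^2$. By H\"older's inequality, $K^2(Y+Z)$ is bounded in $L^{5/2}$ by an absolute constant. Consequently
\[
P\big(M_n>x\sqrt{nm}\big)\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)^2x^2}+\frac C{(\varepsilon^2x)^{5/2}}.
\]
For $x\ge2^{12}$ take $\varepsilon=x^{-1/12}$. For smaller $x$ the stated bound exceeds one when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Use the original labels. By Lemmas~\ref{singular}, \ref{norm} and \ref{fdd},
\begin{equation}\label{tight}
\max_{a,s}2^{s/10}\|Q_{a,s}\|_*\le Km^{1/20}\big(\max_ad_{a1}+F\big)=O_p(1).
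\end{equation}
Put $J_{m,n}^{(S)}=\sqrt m\,\hat\rho(Q^{(S)})$. Lemma~\ref{uniform}, applied in the norm $\|\cdot\|_*$, gives for every $\varepsilon>0$
\begin{equation}\label{truncation}
\lim_{S_0\to\infty}\limsup_{n\to\infty}P\Big(\sup_{S\ge S_0}\big|J_{m,n}^{(S)}-M_n/\sqrt n\big|>\varepsilon\Big)=0.
\end{equation}

Fix $S$ and let $n\ge2^S$. Let $U$ be the matrix with columns $\bu_{bk}$, for $b\le m$ and $k<2^S$. Let $W_a$ be the matrix whose row $(a',j)$ is $I(a'=a)(n\sigma_{aj}^2)^{-1/2}\bv_{aj}^*B_a$. Then $\sqrt m\,Q_a^{(S)}=UW_a$. Corresponding products of the $UW_a$ and of the $W_aU$ have the same nonzero eigenvalues, so $J_{m,n}^{(S)}=\hat\rho(W_1U,\dots,W_mU)$. The entries of $W_aU$ are
\[
I(a'=a)\,(n\sigma_{aj}^2)^{-1/2}g^{(n)}_{aj,bk}.
\]
By Lemma~\ref{fdd}(a) and the continuity of $\hat\rho$ in fixed dimension, $J_{m,n}^{(S)}\td J_m^{(S)}$, jointly for any finite set of values of $S$.

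By the portmanteau theorem, for $S_1\ge S_0$,
\[
P\Big(\max_{S_0\le S,S'\le S_1}|J_m^{(S)}-J_m^{(S')}|>2\varepsilon\Big)\le\limsup_{n\to\infty}P\Big(\sup_{S\ge S_0}\big|J_{m,n}^{(S)}-M_n/\sqrt n\big|>\varepsilon\Big).
\]
Let $S_1\to\infty$ and then $S_0\to\infty$. In view of \eqref{truncation}, the sequence $J_m^{(S)}$ is almost surely Cauchy, so it has a finite limit $J_m$. Using \eqref{truncation} again, we get $M_n/\sqrt n\td J_m$. The law of $J_m$ does not depend on $\xi$, so the lower bound in Theorem~\ref{thm1} shows that $P(J_m>0)=1$. This proves (a).

By \eqref{tight} and the first assertion of Lemma~\ref{uniform}, for every $\delta>0$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}P\Big(M_n-\max_{|w|\le L}\rho(X_w)^{1/|w|}>\delta\sqrt n\Big)=0.
\]
Since $M_n/\sqrt n$ has a strictly positive limit, (b) follows.

To prove (c), we make $w$ the maximizing word by a bounded shift of the Gaussian matrices $B_a$. Let $k=|w|$ and $e_i=\bu_{w_i,i}$ for $1\le i\le k$. By Lemma~\ref{fdd}(a), the Gram matrix of these vectors tends in probability to the identity. With probability tending to one, there are therefore $\mathcal A$-measurable row vectors $\phi_i$ of Euclidean norm at most $2$ with $\phi_ie_j=I(i=j)$. Their norms as functionals for $\|\cdot\|_*$ are also at most $2$. Define $H_a$ as in Lemma~\ref{word} and put $\Delta_a=\sqrt{nm}\,A_aH_a$. Then
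\[
\|\Delta_a\|_F\le2\sum_{i\le k}d_{ai}^{-1}=O_p(1).
\]

By \eqref{normbound} and \eqref{tight}, there is a constant $\kappa\ge2$ such that, for all large $n$, the following event has probability at least $1/2$: the $\phi_i$ exist, and
\[
\max_a\|Q_a\|_*\le\kappa,\qquad\max_i\|e_i\|_*\le\kappa,\qquad\sum_a\|\Delta_a\|_F^2\le\kappa.
\]
Take $\eta$ from Lemma~\ref{word} and set $t=\kappa/\eta$. On this event $w$ is the maximizing word of the tuple $Q_a+tH_a=t(H_a+Q_a/t)$. This is the tuple obtained from $Q$ on replacing each $B_a$ by $B_a+t\Delta_a$.

Let $\mathcal E$ be the event that $w$ is the maximizing word of $Q$. Let $\Omega\in\mathcal A$ be the event that the $\phi_i$ exist and $\sum_a\|\Delta_a\|_F^2\le\kappa$. On $\Omega$, the conditional law of $(B_a+t\Delta_a)_a$ given $\mathcal A$ has a density $\mathcal L$ with respect to that of $(B_a)_a$, and $\E(\mathcal L^2\mid\mathcal A)=\exp(2t^2\sum_a\|\Delta_a\|_F^2)$. By the Cauchy--Schwarz inequality,
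\[
\frac12\le\E\big(I(\Omega)I(\mathcal E)\mathcal L\big)\le P(\mathcal E)^{1/2}e^{t^2\kappa}.
\]
As $t$ and $\kappa$ do not depend on $n$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Order the labels. This affects neither the length of a maximizing word nor the distinctness of its letters. Put $\kappa_n=K(d_{11}+Z)$ and $\eta_n=KY$. By \eqref{split} and Lemma~\ref{singular},
\[
\|R_a\|_*\le\kappa_na^{-1/20},\qquad\max_a\|N_a\|_*\le\eta_n,\qquad\kappa_n=O_p(1),\qquad\eta_n\tp0.
\]
For a cycle $c=c_1\cdots c_k$ with letters at most $m_n$, let
\[
\Lambda_n(c)=\rho(R_c)^{1/k}=\Big(\prod_{i=1}^kd_{c_i1}\,\big|g^{(n)}_{c_i1,\,c_{i+1}1}\big|\Big)^{1/k}.
\]
For other cycles set $\Lambda_n(c)=0$. By Lemma~\ref{fdd}(b), $(\Lambda_n(c))_c\td(\Lambda(c))_c$ in the product topology.

Every subsequence has a further subsequence along which the vector $(\kappa_n,\eta_n,(\Lambda_n(c))_c)$ converges in distribution. By Skorokhod's representation theorem we may assume that it converges almost surely, the matrices being drawn from their conditional law given this vector. By Lemma~\ref{existence}, the hypotheses of Lemma~\ref{cycle} then hold almost surely along that subsequence. Hence $c^*$ is eventually the maximizing word, and
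\[
\frac{M_n}{\sqrt{nm_n}}=\hat\rho(Q)\to\Lambda(c^*)=\Lambda.
\]
The first subsequence was arbitrary, so all the assertions of the theorem follow.
\end{proof}

\section*{References}
{\small
\newcommand{\rf}{\par\smallskip\noindent\hangindent=20pt}

\rf Ahmadi, A. A. and Parrilo, P. A. (2012). Joint spectral radius of rank one matrices and the maximum cycle mean problem. {\it Proc. 51st IEEE Conference on Decision and Control}.

\rf Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. {\it Ann. Probab.} 35, 1532--1572.

\rf Berger, M. A. and Wang, Y. (1992). Bounded semigroups of matrices. {\it Linear Algebra Appl.} 166, 21--27.

\rf Bochi, J. (2003). Inequalities for numerical invariants of sets of matrices. {\it Linear Algebra Appl.} 368, 71--81.

\rf Bousch, T. and Mairesse, J. (2002). Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. {\it J. Amer. Math. Soc.} 15, 77--111.

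\rf Breuillard, E. (2021). On the joint spectral radius. arXiv:2103.09089.

\rf Chafa\"{\i}, D., Garc\'{\i}a-Zelada, D. and Xu, Y. Y. (2025). On the spectral radius of the ratio of Girko matrices. arXiv:2510.18669.

\rf Chang, S., Li, D. and Qi, Y. (2018). Limiting distributions of spectral radii for product of matrices from the spherical ensemble. arXiv:1801.06877.

\rf Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. {\it SIAM J. Matrix Anal. Appl.} 9, 543--560.

\rf Forrester, P. J. (1993). The spectrum edge of random matrix ensembles. {\it Nuclear Phys. B} 402, 709--728.

\rf Jiang, T. and Qi, Y. (2017). Spectral radii of large non-Hermitian random matrices. {\it J. Theoret. Probab.} 30, 326--364.

\rf Krishnapur, M. (2009). From random matrices to random analytic functions. {\it Ann. Probab.} 37, 314--346.

\rf Lagarias, J. C. and Wang, Y. (1995). The finiteness conjecture for the generalized spectral radius of a set of matrices. {\it Linear Algebra Appl.} 214, 17--42.

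\rf Liu, J. and Xiao, M. (2013). Rank-one characterization of joint spectral radius of finite matrix family. {\it Linear Algebra Appl.} 438, 3258--3277.

\rf Maesumi, M. (2008). Optimal norms and the computation of joint spectral radius of matrices. {\it Linear Algebra Appl.} 428, 2324--2338.

\rf Morris, I. D. (2010). Criteria for the stability of the finiteness property and for the uniqueness of Barabanov norms. {\it Linear Algebra Appl.} 433, 1301--1311.

\rf Morris, I. D. (2012). The generalised Berger--Wang formula and the spectral radius of linear cocycles. {\it J. Funct. Anal.} 262, 811--824. Theorem numbering as in arXiv:0906.2915.

\rf Rider, B. (2003). A limit theorem at the edge of a non-Hermitian random matrix ensemble. {\it J. Phys. A} 36, 3401--3409.

\rf Rota, G.-C. and Strang, G. (1960). A note on the joint spectral radius. {\it Indag. Math.} 22, 379--381.

\rf Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. {\it Int. Math. Res. Not.} 2015, 9594--9617.

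\rf Shulman, V. S. and Turovskii, Yu. V. (2000). Joint spectral radius, operator semigroups, and a problem of W. Wojty\'nski. {\it J. Funct. Anal.} 177, 383--441.

\rf Tao, T. and Vu, V. (2010). Random matrices: the distribution of the smallest singular values. {\it Geom. Funct. Anal.} 20, 260--297.

\rf Vianna, G. (2026). Hard-edge determinant fields and second-moment universality for random matrix ratios. arXiv:2608.27641.

\rf Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. {\it Theory Probab. Appl.} 5, 302--305.
\par}

\end{document}
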